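# Exact Graph Quilting from Latent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Quilting asks for the conditional dependence graph of $p$ variables recorded in overlapping blocks, so that many pairs are never seen together. Existing guarantees enclose the edges among such pairs in a superset, or require the graph itself to have low rank. We show that shared latent factors, usually treated as a nuisance, remove this obstacle. When the factors enter through unknown random input weights, the low-rank part of the covariance encodes the sparse graph.

With exchangeable inputs and sufficient overlaps, a two-step polynomial-time method recovers every edge of every well-conditioned model of bounded degree. For edges of strength $\theta$, it needs $r\asymp\theta^{-2}\log p$ factors and $O(r)$ samples per block, whatever the number of blocks. For blocks with a large enough common core and $n$ samples each, we find the threshold up to constants: recovery is possible if and only if $\min(r,n^2/r)\gtrsim\theta^{-2}\log p$. A convex completion extends the approach to inputs with unknown variances and correlations.

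## 1 Introduction

Gaussian graphical models describe direct statistical relationships among many variables, and are a standard model of functional connectivity between neurons. In calcium imaging, a large population is often covered by several sessions, each recording one block of neurons. Recovering the whole graph from such data is the Graph Quilting problem of Vinci et al. (2019). Its central difficulty lies in the *hidden edges*, which join neurons that were never recorded together.

Vinci et al. (2019) recover the edges among observed pairs and a superset of the hidden edges. Chang et al. (2023) extend Graph Quilting to copula models. Keret et al. (2026) recover the graph up to the class of graphs with the same marginal independence structures. For linear dynamical models, Simeon (2026) studies generic local identification, which requires about two thirds of all pairs to be recorded. Some additional structure is unavoidable, because an isolated hidden edge need not change any observed covariance.

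Chang, Zheng and Allen (2022) noticed that calcium imaging covariances have a group of large eigenvalues. They proposed low-rank completion followed by the graphical Lasso, and proved exact recovery when the covariance is low-rank plus a multiple of the identity. That model constrains the graph severely: at rank $r$ and maximum degree $d$, at most $r(d+1)$ nodes have any edge (Proposition 1). In their experiments, edges outside the low-rank structure tend to be lost, and zero imputation beats most low-rank methods on Erdős–Rényi graphs. This leaves open whether low-rank completion can recover a general sparse graph.

We show that it can when the large eigenvalues come from latent factors with random input weights. We use the latent variable graphical model of Chandrasekaran et al. (2012), which has been applied to calcium imaging (Yatsenko et al., 2015). The loading vector of a factor is the network's response to that factor's input weights. Overlaps let us assemble this response across sessions. *Each factor therefore acts like one sample in which all $p$ neurons were recorded together.*

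This leads to three results.

- With exchangeable inputs, all edges are recovered, wherever they lie and without an incoherence condition (Theorem 2). For fixed edge strength, observing $O(p\log p)$ pairs suffices.
- With an unknown input covariance, a convex completion is consistent in normalized Frobenius norm on sequential designs. It recovers the graph exactly for two sessions, for spatial networks, and for diagonally dominant models with uncorrelated inputs (Theorem 3).
- The numbers of factors and samples in the first result are optimal up to constants (Theorem 4 and Corollary 1).

Both steps of our method have precedents. Bishop and Yu (2014) align low-rank blocks through their overlaps, and Zheng and Tang (2024) give entrywise bounds along chains under independent entrywise noise. Learning a network from fully observed responses to random inputs of *known* covariance is studied by Mateos et al. (2019) and Rayas et al. (2022). Here the responses are unobserved factor loadings, no sample covers all nodes, and the input covariance may be unknown.

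Section 2 presents the model, the methods and their guarantees. Section 3 gives the lower bound, and Section 4 discusses limitations. All proofs are in the Supporting Information.

## 2 Latent Factor Graph Quilting

For a matrix $A$, let $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ be the spectral, Frobenius and entrywise maximum norms. Let $\|A\|_\infty$ and $\|A\|_{2\to\infty}$ be the largest $\ell_1$ and $\ell_2$ norms of a row. We write $A_J$ for the rows in $J$, $A^+$ for the pseudoinverse, and $[A]_r$ for a best rank-$r$ approximation. Positive constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $\kappa,d$ below and may change between occurrences.

The blocks $V_1,\dots,V_K$ cover $\{1,\dots,p\}$, with $2\le K\le p$. Session $k$ provides $n_k\ge3n$ independent samples of the variables in $V_k$, independently of the other sessions. The observed pairs form $O=\bigcup_kV_k\times V_k$, and $A_O$ is $A$ with its entries outside $O$ set to zero.

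### 2.1 Sparse Graphs with Low-Rank Covariances

We first record why the isotropic spiked model is too narrow. The argument is the standard one for orthogonal representations of graphs.

**Proposition 1.** *Let $\Sigma=L+\sigma^2I$ with $L\succeq0$ of rank $r$. If the graph of $\Sigma^{-1}$ has maximum degree $d$, then at most $r(d+1)$ nodes have a neighbor.*

We instead let $z\in\mathbb R^r$ be latent factors, and take
$$z\sim N(0,\Phi),\qquad x\mid z\sim N(R^*Fz,\;R^*),\qquad R^*=\Theta^{*-1}.$$
In the joint precision matrix of $(x,z)$, the $x$ block is $\Theta^*$ and the off-diagonal block is $-F$. Thus $F_{ia}$ is the direct input weight from factor $a$ to node $i$. The covariance of $x$ is
$$\Sigma^*=L^*+R^*,\qquad L^*=H\Phi H^\top,\qquad H=R^*F.$$
The target is $E=\{(i,j):i\ne j,\ \Theta^*_{ij}\ne0\}$, and $\theta_{\min}=\min_{(i,j)\in E}|\Theta^*_{ij}|$. Fix $\kappa\ge2$ and $d\ge1$.

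**Assumption 1 (Sparsity and conditioning).** The graph has maximum degree at most $d$. The eigenvalues of $\Theta^*$ and $\Phi$ lie in $[1/\kappa,\kappa]$, and $\operatorname{tr}\Phi=r$.

**Assumption 2 (Random inputs).** $F=r^{-1/2}W^{*1/2}\Gamma$, where the entries of $\Gamma\in\mathbb R^{p\times r}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\kappa$. The input covariance $W^*$ has eigenvalues in $[1/\kappa,\kappa]$, has at most $d$ off-diagonal nonzeros per row, and satisfies $W^*_{O^c}=0$.

The matrix $F$ is drawn once and shared by all sessions, and the samples are independent given $F$. Probabilities below refer to both $F$ and the samples. None of $F$, $\Phi$, $W^*$ is known. We call the inputs *exchangeable* if $W^*$ is a multiple of $I$.

### 2.2 Why the Low-Rank Part Determines the Graph

The columns of $\sqrt rH$ are independent with covariance
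$$M^*=R^*W^*R^*. \tag{1}$$
Hence $L^*$ is within about $\sqrt{\log p/r}$ of $M^*$ in every entry. Low-rank completion therefore estimates all of $M^*$, while the residual covariances estimate $R^*_O$. These two objects determine the graph.

**Proposition 2 (Identification).** *Let $M\succ0$ and $R_0\succ0$. The problem*
$$\min\ \operatorname{tr}(MR^{-1})\quad\text{subject to}\quad R\succ0,\ \ R_O=(R_0)_O \tag{2}$$
*has a unique solution. It is the only feasible $R$ for which $R^{-1}MR^{-1}$ vanishes on $O^c$. In particular, for $M=M^*$ and $R_0=R^*$, the solution is $R^*$.*

The maximum determinant completion used by Vinci et al. (2019) sets the hidden *edges* to zero. Problem (2) instead sets the hidden *input correlations* to zero. It rests on the same convex duality as the completions of Dempster (1972) and Zwiernik (2023).

Some assumption on the inputs is necessary. Any completion $R$ of $R_O^*$, paired with the weights $R^{-1}H$, gives the same observed covariances.

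> **Algorithm 2.1: Two-Step Latent Factor Graph Quilting**
>
> **Input:** block data, tuning parameter $\lambda$, threshold $\tau$.
>
> 1. Compute a completion $\widehat M$ of the low-rank part (Section 2.3).
> 2. Solve (1) for $\widehat\Theta$, by SQRTgq (Section 2.4) or MECgq (Section 2.5).
>
> **Output:** $\widehat\Theta$ and $\widehat E=\{(i,j):i\ne j,\ |\widehat\Theta_{ij}|>\tau\}$.

### 2.3 Completing the Low-Rank Part

From session $k$ take two disjoint batches of $n$ samples. Arrange them as columns and divide by $\sqrt n$, giving matrices $Y_k$ and $Y_{k'}$. Take a third batch $Y_0$ from session 1. Let $y_{a,i}^\top$ be the row of node $i$ in batch $a$, and put $G^J_{ab}=Y_{a,J}^\top Y_{b,J}$. In (3) and (4), $k$ and $l$ are the first blocks containing $i$ and $j$.

**Tree estimator.** Suppose each $k\ge2$ has a parent $\pi(k)<k$ whose overlap $J_k=V_k\cap V_{\pi(k)}$ has at least $q$ nodes. Let $t$ be the largest number of blocks on a path to block 1. Set $\pi(1)=0$, $J_1=V_1$ and $P_0=I$. For each $k$ in turn, with $J=J_k$, define
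$$P_k=[G^J_{k'k}]_r^+\,G^J_{k'\pi(k)}\,P_{\pi(k)},\qquad P_{k'}=[G^J_{kk'}]_r^+\,G^J_{k\pi(k)}\,P_{\pi(k)}.$$
Each batch serves as an instrumental variable for the other. The product $Y_kP_k$ imputes the factor-driven activity of block $k$ during batch 0. Assume $n\ge16r$, and set
$$\widehat M_{ij}=y_{k,i}^\top P_kP_{l'}^\top y_{l',j},\qquad \varepsilon=\sqrt{\frac{\log p}{r}}+t\sqrt{\frac rq}. \tag{3}$$

**Core estimator.** Suppose all blocks contain a set $J$ of $q$ nodes, as with any two overlapping sessions. For any $n$, let $m=\min(n,r)$ and set
$$\widehat M_{ij}=y_{k,i}^\top G^J_{kl'}\,y_{l',j},\qquad \varepsilon=\frac{\sqrt{r\log p}}{m}+\frac{r}{\sqrt{qm}}. \tag{4}$$
This multiplies sample covariances through the core, and does not use the rank.

In both cases we finally replace $\widehat M$ by $(\widehat M+\widehat M^\top)/2$. For $(i,j)\in O$, let $\widehat\Sigma_{ij}=y_{k,i}^\top y_{k,j}$, using the first block $k$ that contains both nodes.

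**Theorem 1 (Entrywise completion).** *Under Assumptions 1 and 2, use either estimator and suppose its $\varepsilon\le c$. With probability at least $1-1/p$,*
$$\Big\|\frac{p\widehat M}{\operatorname{tr}\widehat M}-\frac{pM^*}{\operatorname{tr}M^*}\Big\|_{\max}\le C\varepsilon .$$
*For the tree estimator, on the same event,*
$$\|\widehat M-M^*\|_{\max}+\|(\widehat\Sigma-\widehat M-R^*)_O\|_{\max}\le C\varepsilon.$$

### 2.4 Square Root Estimation (SQRTgq)

With exchangeable inputs, $M^{*-1}$ is proportional to the sparse matrix $\Theta^{*2}$. Rescale $\widehat M$ to have trace $p$, and apply CLIME (Cai et al., 2011):
$$\widehat\omega_j\in\arg\min\{\|\omega\|_1:\|\widehat M\omega-e_j\|_\infty\le\lambda\}.$$
Let $\widehat\Omega_{ij}=\widehat\Omega_{ji}$ be whichever of $(\widehat\omega_j)_i$ and $(\widehat\omega_i)_j$ is smaller in magnitude. Return $\widehat\Theta=\widehat\Omega^{1/2}$. Rayas et al. (2022) discuss such a square root for fully observed responses.

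**Theorem 2 (Guarantees for SQRTgq).** *Suppose Assumptions 1 and 2 hold with exchangeable inputs, and $C\varepsilon\le\lambda\le c$. With probability at least $1-1/p$,*
$$\|\widehat\Theta-\gamma\Theta^*\|\le C\lambda,\qquad \gamma=\sqrt{\operatorname{tr}(R^{*2})/p}\in[1/\kappa,\kappa].$$
*Consequently, let $\theta\in(0,1/2]$, $\theta_{\min}\ge\theta$ and $\varepsilon\le c\theta$. Then the choices $\lambda=C\varepsilon$ and $\tau=\theta/(2\kappa)$ give $\widehat E=E$ with the same probability.*

For the tree estimator, exact recovery thus holds when
$$r\ge C\theta^{-2}\log p,\qquad n_k\ge48r,\qquad q\ge Ct^2r/\theta^2 .$$
The sample size does not depend on $K$. The depth of the design enters only through the overlap.

**Remark 1 (Few observed pairs).** Fix $\theta$, let $r=C\log p$, and take blocks of $2q$ nodes around a core of $q=Cr$ nodes. Only $O(p\log p)$ pairs are observed, and $O(p\log p)$ numbers are recorded in total. The graph is recovered even if every edge is hidden.

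### 2.5 Minimum Energy Completion (MECgq)

Neurons may differ in input strength, and nearby neurons may share inputs. We now let $W^*$ be any matrix allowed by Assumption 2. We consider *sequential* designs, in which $V_k\cap V_l=\emptyset$ for $|k-l|\ge2$, as when a volume is scanned layer by layer. We use the tree estimator with $\pi(k)=k-1$.

Let $S_\lambda$ denote entrywise soft thresholding, and let $\mathcal S=\{A:\kappa^{-3}I\preceq A\preceq\kappa^3I\}$. Compute
$$\widetilde M\in\arg\min_{A\in\mathcal S}\|A-S_\lambda(\widehat M)\|_{2\to\infty},\qquad
\widetilde R\in\arg\min_{A\in\mathcal S}\|(A-S_\lambda(\widehat\Sigma-\widehat M))_O\|_{2\to\infty}.$$
Solve (2) with $M=\widetilde M$ and $R_0=\widetilde R$. Call the solution $\widehat R$, and return $\widehat\Theta=\widehat R^{-1}$. All three problems are semidefinite programs.

**Theorem 3 (Guarantees for MECgq).** *Suppose Assumptions 1 and 2 hold, the design is sequential, and $C\varepsilon\le\lambda\le c$. There is $\alpha=\alpha(\kappa,d)\in(0,1)$ such that, with probability at least $1-1/p$,*
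$$\|\widehat\Theta-\Theta^*\|_F\le C\sqrt p\,\lambda^\alpha .$$
*On the same event, $\|\widehat\Theta-\Theta^*\|_{2\to\infty}\le C\lambda^\alpha$ if any one of the following holds.*

*(a) There are two sessions, $K=2$.*

*(b) In the union of the graphs of $\Theta^*$ and $W^*$, every ball of radius $\ell$ has at most $(\ell+1)^\kappa$ nodes.*

*(c) $W^*$ is diagonal, and $\Theta^*_{ii}-\sum_{j\ne i}|\Theta^*_{ij}|\ge1/\kappa$ for all $i$.*

*In case (b), any $\alpha<1$ may be used, with $C$ also depending on $\alpha$.*

In each of the three cases, $\widehat E=E$ once $\theta_{\min}\ge\theta$, $r\ge C\theta^{-2/\alpha}\log p$ and $q\ge CK^2r\theta^{-2/\alpha}$, with $\lambda$ and $\tau$ as in Theorem 2. Without any of them, at most $Cp\lambda^{2\alpha}/\theta^2$ pairs are misclassified. Case (a) is the design of the real data study in Chang, Zheng and Allen (2022). Case (b) covers short-range networks of bounded density in physical space.

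## 3 How Many Factors and Samples Are Needed

**Theorem 4 (Lower bound).** *Suppose two blocks $V_k$ and $V_l$ each contain $s\ge3$ nodes that lie in no other block, and let $\theta\in(0,1/2]$. For every estimator there is a model satisfying Assumptions 1 and 2, with $\kappa=2$, $d=1$, $W^*=I$, $\Phi=I$ and $\theta_{\min}\ge\theta$, for which*
$$\mathbb P(\widehat E=E)\le\frac{6\theta^2\min(r,\ n_kn_l/r)+1}{\log(s/e)} .$$

**Corollary 1 (Threshold).** *Fix $\kappa$, $d$ and $a\in(0,1)$, let $\theta\in(0,1/2]$, and let $p$ be large. Suppose the blocks share a core of $q\ge r^2/\log p$ nodes, each session has $3n$ samples, and two blocks each have at least $p^a$ nodes of their own. Consider all models satisfying Assumptions 1 and 2 with exchangeable inputs and $\theta_{\min}\ge\theta$.*

*(i) If $\min(r,n^2/r)\ge C\theta^{-2}\log p$, then SQRTgq recovers $E$ with probability at least $1-1/p$ in every such model.*

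*(ii) If $\min(r,n^2/r)\le ca\,\theta^{-2}\log p$, then every estimator fails with probability at least $1/2$ in some such model.*

With too few factors, no amount of recording reveals the hidden edges of every graph. With enough factors, the required sample size is $n\asymp\sqrt{r\log p}/\theta$. At the critical rank this is $\theta^{-2}\log p$, the usual order for fully observed data. At larger ranks it is far below $r$, so the graph can be recovered even when no session has enough samples to span the factor space.

## 4 Discussion

Low-rank completion can recover sparse graphs that have no low-rank structure of their own. The latent factors carry the information about the hidden edges, so removing them before estimating the graph would discard it.

The results have limits. Assumption 2 is substantive, since an input correlation between two neurons never recorded together can imitate a hidden edge. Theorem 4 shows that a handful of factors cannot suffice for all graphs. We have not optimized the overlap size or the dependence on $d$ and $\kappa$, and we have not tested the methods on data. For unknown $W^*$, two questions remain open: whether the exponent $\alpha$ can be removed, and whether exact recovery holds outside cases (a)–(c).

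# Supporting Information

## A Proofs of the Main Results

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The matrix $\sigma^{-2}I-\Sigma^{-1}$ is positive semidefinite of rank $r$, so it is the Gram matrix of vectors in $\mathbb R^r$. A node with a neighbor has a nonzero vector, and nonadjacent nodes have orthogonal vectors. If $N$ nodes have a neighbor, a greedy choice finds at least $N/(d+1)$ of them that are pairwise nonadjacent. Hence $N/(d+1)\le r$. ∎

*Proof of Proposition 2.* The feasible set is nonempty and convex. It is bounded because $O$ contains the diagonal. The objective tends to infinity as $R$ approaches a singular matrix, so a minimizer exists.

The second derivative in a symmetric direction $\Delta\ne0$ is $2\operatorname{tr}(MR^{-1}\Delta R^{-1}\Delta R^{-1})>0$. The minimizer is therefore unique, and it is the only feasible point at which the gradient $-R^{-1}MR^{-1}$ vanishes on $O^c$. Finally, $\Theta^*M^*\Theta^*=W^*$ vanishes on $O^c$. ∎

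### A.2 Proof of Theorem 1

Extend every batch to all $p$ rows and write
$$Y_a=HZ_a+\Xi_a .$$
The columns of $Z_a$ are $N(0,\Phi/n)$ and those of $\Xi_a$ are $N(0,R^*/n)$. All columns are independent of each other and of $H$.

Put $m=\min(n,r)$, $\nu=10\log p$ and $c_J=\operatorname{tr}(M^*_{JJ})/r\asymp|J|/r$. For either estimator, $\varepsilon\le c$ implies that $\nu\le m$, that $r\le q$, and that $p$ exceeds a large constant.

**Lemma A.1.** *With probability at least $1-1/(2p)$, the following hold for all batches $a\ne b$, all nodes $i$, and all sets $J$ used by the estimator.*

*(i) $\|L^*-M^*\|_{\max}\lesssim\sqrt{\nu/r}$, $\ \|Y_aY_a^\top-\Sigma^*\|_{\max}\lesssim\sqrt{\nu/n}$, and $\|y_{a,i}\|\lesssim1$.*

*(ii) $\|Z_a\|+\|Z_a^\top Z_b\|\lesssim\sqrt{r/m}$, and*
$$\big|\|Z_a\|_F^2-r\big|+\big|\|Z_a^\top Z_b\|_F^2-\operatorname{tr}\Phi^2\big|\lesssim r\sqrt\nu/m.$$
*If $n\ge16r$, all $r$ singular values of $Z_a$ are of order one.*

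*(iii) $\|c_J^{-1}G^J_{ab}-Z_a^\top Z_b\|\lesssim r/\sqrt{qm}$.*

*Moreover, condition on matrices $Z_a$ satisfying (ii), and fix $a\ne b$, nodes $i,j$ and a matrix $A$. With conditional probability at least $1-2e^{-\nu}$,*
$$\Big|y_{a,i}^\top Ay_{b,j}-M^*_{ij}\frac{\operatorname{tr}(Z_aAZ_b^\top)}r\Big|\lesssim\frac{\|A\|_F\sqrt\nu+\|A\|\nu}{m}. \tag{5}$$

We apply (5) once for each ordered pair $(i,j)$, so the total failure probability is at most $1/p$.

**Core estimator.** Take $A=Z_k^\top Z_{l'}$. By (i) and (iii),
$$|c_J^{-1}\widehat M_{ij}-y_{k,i}^\top Ay_{l',j}|\lesssim r/\sqrt{qm}.$$
By (ii), $\|A\|_F\lesssim\sqrt r$ and $\|A\|\lesssim\sqrt{r/m}$, so the right side of (5) is $O(\sqrt{r\nu}/m)$. Also
$$\operatorname{tr}(Z_kAZ_{l'}^\top)/r=\|A\|_F^2/r=\operatorname{tr}(\Phi^2)/r+O(\sqrt\nu/m).$$
Hence $\|c_J^{-1}\widehat M-r^{-1}\operatorname{tr}(\Phi^2)M^*\|_{\max}\lesssim\varepsilon$. Both $\operatorname{tr}(\Phi^2)/r$ and $\operatorname{tr}(M^*)/p$ are of order one, so normalizing the trace gives the claim.

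**Tree estimator.** Here $m=r$. Put $\delta=\sqrt{r/q}$. Each step of the recursion multiplies by a matrix $[G^J_{ua}]_r^+G^J_{ub}$, with $u,a,b$ distinct.

The matrix $Z_u^\top Z_a$ has rank $r$, with nonzero singular values of order one. By (iii), $c_J^{-1}[G^J_{ua}]_r$ is within $O(\delta)$ of it and so also has rank $r$. For matrices of equal rank, $\|A^+-B^+\|\le2\|A^+\|\|B^+\|\|A-B\|$ (Wedin, 1973). Since $(Z_u^\top Z_a)^+Z_u^\top Z_b=Z_a^+Z_b$, we obtain
$$\big\|[G^J_{ua}]_r^+G^J_{ub}-Z_a^+Z_b\big\|\lesssim\delta .$$

Each $P_a$ is a product of at most $t$ such steps. Expand it into unperturbed factors and errors. Because $Z_bZ_b^+=I$, every run of unperturbed factors telescopes to one matrix of the form $Z_b^+Z_{b'}$, of norm $O(1)$. A term with $j$ errors therefore has norm at most $C(C\delta)^j$. As $t\delta\le c$,
$$\|P_a-Z_a^+Z_0\|\le C\{(1+C\delta)^t-1\}\lesssim t\delta .$$

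Take $A=Z_k^+Z_0Z_0^\top(Z_{l'}^+)^\top$. By (i), $\widehat M_{ij}=y_{k,i}^\top Ay_{l',j}+O(t\delta)$. Moreover,
$$\|A\|\lesssim1,\qquad\|A\|_F\lesssim\sqrt r,\qquad\operatorname{tr}(Z_kAZ_{l'}^\top)=\|Z_0\|_F^2=r+O(\sqrt\nu).$$
Thus (5) gives $\|\widehat M-M^*\|_{\max}\lesssim\varepsilon$, and the normalized bound follows as before. Symmetrization preserves these bounds. On $O$,
$$\widehat\Sigma-\widehat M-R^*=(\widehat\Sigma-\Sigma^*)+(L^*-M^*)+(M^*-\widehat M),$$
so (i) completes the proof. ∎

### A.3 Proof of Theorem 2

Let $M=pM^*/\operatorname{tr}M^*$ and $\Omega=M^{-1}=\gamma^2\Theta^{*2}$. Each column $\omega_j$ of $\Omega$ has a support $T_j$ of size at most $d^2+1$, and $\|\Omega\|_\infty\lesssim1$. We follow the argument of Cai et al. (2011).

On the event of Theorem 1, the rescaled $\widehat M$ satisfies $\|\Omega\|_\infty\|\widehat M-M\|_{\max}\le\lambda$. Hence $\omega_j$ is feasible, and $\|\widehat\omega_j\|_1\le\|\omega_j\|_1$. It follows that
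$$\|M\widehat\omega_j-e_j\|_\infty\le2\lambda,\qquad\|\widehat\omega_j-\omega_j\|_\infty\le2\|\Omega\|_\infty\lambda .$$
The $\ell_1$ inequality also gives
$$\|(\widehat\omega_j)_{T_j^c}\|_1\le\|(\widehat\omega_j-\omega_j)_{T_j}\|_1\lesssim\lambda.$$
Symmetrization preserves the entrywise bound and does not enlarge any entry. Therefore $\|\widehat\Omega-\Omega\|\le\|\widehat\Omega-\Omega\|_\infty\lesssim\lambda$, and $\widehat\Omega\succ0$ for $\lambda\le c$.

The matrix $D=\widehat\Omega^{1/2}-\Omega^{1/2}$ solves $\widehat\Omega^{1/2}D+D\Omega^{1/2}=\widehat\Omega-\Omega$. Thus
$$D=\int_0^\infty e^{-u\widehat\Omega^{1/2}}(\widehat\Omega-\Omega)e^{-u\Omega^{1/2}}\,du,\qquad\|D\|\lesssim\lambda .$$
The nonzero off-diagonal entries of $\gamma\Theta^*$ have magnitude at least $\theta/\kappa$. Thresholding is exact once $\|D\|<\theta/(2\kappa)$. ∎

### A.4 Proof of Theorem 3

Work on the event of Theorem 1, so that both entrywise errors are at most $\lambda$. The rest of the proof is deterministic. We repeatedly use
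$$\|A_1A_2A_3\|_{2\to\infty}\le\|A_1\|_\infty\|A_2\|_{2\to\infty}\|A_3\|,\qquad\|\Theta^*\|_\infty+\|W^*\|_\infty\lesssim1 .$$
Distances refer to the union of the graphs of $\Theta^*$ and $W^*$. Let $b(\ell)\le(2d+1)^\ell$ be the largest size of a ball of radius $\ell$.

**Step 1: Row-wise error of the inputs.** We use polynomial approximation as in Demko et al. (1984). With $\rho=1-\kappa^{-2}$, truncating the series $R^*=\kappa^{-1}\sum_{j\ge0}(I-\Theta^*/\kappa)^j$ at degree $\ell$ leaves a spectral error $O(\rho^\ell)$. Hence, in any row of $R^*$ or $M^*$, the entries at distance greater than $2\ell+1$ have $\ell_2$ norm $O(\rho^\ell)$.

If $|\hat a-a|\le\lambda$, then $|S_\lambda(\hat a)-a|\le\min(|a|,2\lambda)$. Since $M^*,R^*\in\mathcal S$, the projections onto $\mathcal S$ at most double the errors. Therefore
$$\|\widetilde M-M^*\|_{2\to\infty}+\|(\widetilde R-R^*)_O\|_{2\to\infty}\lesssim\eta:=\inf_{\ell\ge0}\big\{\lambda\sqrt{b(2\ell+1)}+\rho^\ell\big\}. \tag{6}$$
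Taking $\ell$ to be a small multiple of $\log(1/\lambda)$ gives $\eta\lesssim\lambda^{\alpha_1}$ for some $\alpha_1(\kappa,d)>0$. In case (b), a large multiple gives $\eta\lesssim\lambda\log^{\kappa/2}(1/\lambda)$.

**Step 2: The solution is bounded.** By Proposition 2, $\widehat W=\widehat\Theta\widetilde M\widehat\Theta\succ0$ vanishes on $O^c$. We claim that $\widehat W=\sum_kW_k$, with $W_k\succeq0$ supported on $V_k\times V_k$. This is a case of the decomposition of Agler et al. (1988). To see it, order the nodes so that the blocks are successive intervals. The Cholesky step at node $i$ subtracts a rank-one matrix supported in the last block containing $i$, so the remainder stays supported on $O$.

The odd-numbered $W_k$ have disjoint supports, as do the even-numbered ones. Thus $\|W_k\|\ge\|\widehat W\|/2$ for some $k$. Let $v$ be a top unit eigenvector of this $W_k$. It is supported in $V_k$, so $v^\top\widehat Rv=v^\top\widetilde Rv\ge\kappa^{-3}$. Then
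$$\kappa^3\ge v^\top\widetilde Mv=v^\top\widehat R\widehat W\widehat Rv\ge\tfrac12\|\widehat W\|(v^\top\widehat Rv)^2 .$$
Hence $\|\widehat W\|\le2\kappa^9$. Since $\widehat\Theta^2\preceq\kappa^3\widehat W$, also $\|\widehat\Theta\|\lesssim1$.

**Step 3: An exact error equation.** Let $\Delta=R^*-\widehat R$. From $M^*=R^*W^*R^*$ and $\widetilde M=\widehat R\widehat W\widehat R$,
$$\Theta^*(M^*-\widetilde M)\widehat\Theta=W^*R^*\widehat\Theta-\Theta^*\widehat R\widehat W=W^*\Delta\widehat\Theta+\Theta^*\Delta\widehat W+W^*-\widehat W .$$
The last two terms vanish on $O^c$. Writing $X=\Delta_{O^c}$, we obtain
$$(W^*X\widehat\Theta+\Theta^*X\widehat W)_{O^c}=(N\widehat\Theta)_{O^c}, \tag{7}$$
where
$$N=\Theta^*(M^*-\widetilde M)-W^*\Delta_O-\Theta^*\Delta_O\widehat\Theta\widetilde M.$$
By (6) and Step 2, $\|N\|_{2\to\infty}\lesssim\eta$. Put $U=X\widehat\Theta$. Then
$$\widehat\Theta-\Theta^*=\Theta^*(U+\Delta_O\widehat\Theta), \tag{8}$$
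so it remains to bound the rows $U_j$ of $U$.

**Step 4: A weighted energy inequality.** Let $\Psi=\operatorname{diag}(\psi)\succeq0$ satisfy
$$\Psi W^*+W^*\Psi\succeq0,\qquad\Psi\Theta^*+\Theta^*\Psi\succeq\Psi/\kappa . \tag{9}$$
The matrix $\Psi X$ is supported on $O^c$. Taking its inner product with (7) gives
$$\operatorname{tr}(\Psi W^*X\widehat\Theta X^\top)+\operatorname{tr}(\Psi\Theta^*U\widetilde MU^\top)=\sum_j\psi_j\langle U_j,N_j\rangle .$$
Both $X\widehat\Theta X^\top$ and $U\widetilde MU^\top$ are positive semidefinite. By (9), the first trace is nonnegative and the second is at least $(2\kappa^4)^{-1}\sum_j\psi_j\|U_j\|^2$. The Cauchy–Schwarz inequality yields
$$\sum_j\psi_j\|U_j\|^2\lesssim\eta^2\sum_j\psi_j . \tag{10}$$
The choice $\Psi=I$, together with (8), proves the Frobenius bound.

**Step 5: Case (b).** Fix $i$ and use the Combes–Thomas (1973) weights $\psi_j=e^{-2\beta\operatorname{dist}(i,j)}$, set to zero outside the component of $i$. On that component, the matrix $\frac12\Psi^{-1/2}(\Psi\Theta^*+\Theta^*\Psi)\Psi^{-1/2}$ has entries
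$$\Theta^*_{jh}\cosh\big(\beta\{\operatorname{dist}(i,j)-\operatorname{dist}(i,h)\}\big).$$
It is therefore within $\|\Theta^*\|_\infty(\cosh\beta-1)$ of $\Theta^*$ in spectral norm, and the same argument applies to $W^*$. So (9) holds for a small constant $\beta>0$.

We have $\psi_i=1$ and $\sum_j\psi_j\le\sum_\ell(\ell+1)^\kappa e^{-2\beta\ell}\lesssim1$. Thus (10) gives $\|U_i\|\lesssim\eta$.

**Step 6: Case (c).** Let $B$ have the diagonal of $\Theta^*$ and off-diagonal entries $-|\Theta^*_{jh}|$. Then $B\mathbf 1\ge\mathbf 1/\kappa$, and the Neumann series shows that $B^{-1}$ is entrywise nonnegative. Fix $i$ and take $\psi=B^{-1}e_i$. Then
$$\psi_i\ge1/\Theta^*_{ii}\ge1/\kappa,\qquad\sum_j\psi_j\le\kappa\,\psi^\top B\mathbf 1=\kappa.$$
In row $j$ of $\Psi\Theta^*+\Theta^*\Psi$, the diagonal entry exceeds the absolute sum of the others by
$$\psi_j(B\mathbf 1)_j+(B\psi)_j\ge\psi_j/\kappa .$$
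Diagonal dominance gives the second condition in (9). The first holds because $W^*$ is diagonal. Again (10) gives $\|U_i\|\lesssim\eta$.

**Step 7: Case (a).** Let $\mathcal A=V_1\setminus V_2$ and $\mathcal B=V_2\setminus V_1$. If either is empty, then $X=0$. Otherwise, the diagonal blocks of $\widehat R\succ0$ on $V_1$ and $\mathcal B$ have norm at most $\kappa^3$, so $\|\widehat R\|\le2\kappa^3$. With Step 2, this shows that all eigenvalues of $\widehat\Theta$ and $\widehat W$ are of order one, and that $\|X_{\mathcal{AB}}\|\lesssim1$.

Define
$$G=X_{\mathcal{AB}}\widehat W_{\mathcal{BB}},\qquad Q=(\widehat W_{\mathcal{BB}})^{-1}\widehat\Theta_{\mathcal{BB}},\qquad N'=(N\widehat\Theta)_{\mathcal{AB}}.$$
Since $W^*_{\mathcal{AB}}=\widehat W_{\mathcal{AB}}=0$, the $\mathcal A\times\mathcal B$ block of (7) is the Sylvester equation
$$W^*_{\mathcal{AA}}GQ+\Theta^*_{\mathcal{AA}}G=N'. \tag{11}$$
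We have $\|N'\|_{2\to\infty}\lesssim\eta$, and (11) itself shows that $\|N'\|\lesssim1$.

The matrix $Q$ is similar, through $(\widehat W_{\mathcal{BB}})^{1/2}$, to a symmetric matrix with spectrum in an interval $[c_1,C_1]$, where $c_1,C_1\asymp1$. Let $\mathcal C$ be the boundary of the rectangle $0\le\operatorname{Re}\zeta\le2C_1$, $|\operatorname{Im}\zeta|\le1$. On $\mathcal C$ we have $\|(\zeta I-Q)^{-1}\|\lesssim1$.

Throughout the rectangle, $T(\zeta)=\zeta W^*_{\mathcal{AA}}+\Theta^*_{\mathcal{AA}}$ has Hermitian part at least $I/\kappa$, so it is invertible. Multiplying (11) on the right by each spectral projection of $Q$ and applying Cauchy's formula gives
$$G=\frac1{2\pi\mathrm i}\oint_{\mathcal C}T(\zeta)^{-1}N'(\zeta I-Q)^{-1}\,d\zeta .$$

For a small constant $h>0$, uniformly on $\mathcal C$,
$$\|I-hT\|^2\le1-2h/\kappa+h^2\|T\|^2\le\rho_1^2<1.$$
Split $T^{-1}=h\sum_j(I-hT)^j$ at degree $\ell$. The initial part has $\|\cdot\|_\infty$ norm at most $C^{\ell+1}$, and the remainder has spectral norm $O(\rho_1^\ell)$. Hence
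$$\|T^{-1}N'\|_{2\to\infty}\lesssim C^\ell\eta+\rho_1^\ell .$$
Taking $\ell$ to be a small multiple of $\log(1/\eta)$ gives $\|X_{\mathcal{AB}}\|_{2\to\infty}\lesssim\eta^{\alpha_2}$ for some $\alpha_2(\kappa,d)\in(0,1)$. Exchanging $\mathcal A$ and $\mathcal B$ bounds the other rows. Thus $\|U\|_{2\to\infty}\lesssim\eta^{\alpha_2}$.

In all three cases, (6) and (8) finish the proof. ∎

### A.5 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* We hide a matching, which turns the problem into a form of Gaussian database alignment (Dai et al., 2019). Let $\mathcal A\subset V_k$ and $\mathcal B\subset V_l$ be the two sets of $s$ nodes. For each bijection $\sigma:\mathcal A\to\mathcal B$, let
$$R_\sigma=I+\theta\sum_{a\in\mathcal A}\big(e_ae_{\sigma(a)}^\top+e_{\sigma(a)}e_a^\top\big).$$
Take $W^*=I$, $\Phi=I$ and Gaussian $\Gamma$. The graph of $R_\sigma^{-1}$ is the matching $\sigma$, with edge magnitudes $\theta/(1-\theta^2)$. The assumptions hold with $\kappa=2$ and $d=1$.

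Reveal the factor values of all sessions to the estimator. Let $Z_k\in\mathbb R^{r\times n_k}$ and $Z_l\in\mathbb R^{r\times n_l}$ now denote the unscaled factor matrices. Given the factors, the records of nodes outside $\mathcal A\cup\mathcal B$ are independent of the rest, and their law does not depend on $\sigma$.

The records of the $s$ matched pairs are independent Gaussian pairs. Their marginal covariances and cross-covariance are
$$S_k=I+\frac{1+\theta^2}{r}Z_k^\top Z_k,\qquad S_l=I+\frac{1+\theta^2}{r}Z_l^\top Z_l,\qquad\frac{2\theta}{r}Z_k^\top Z_l .$$
The canonical correlations $\rho_j$ of a pair are the singular values of $(2\theta/r)S_k^{-1/2}Z_k^\top Z_lS_l^{-1/2}$. At most $r$ are nonzero, and each is at most $2\theta/(1+\theta^2)\le4/5$. Also $S_k,S_l\succeq I$ and $\mathbb E\|Z_k^\top Z_l\|_F^2=n_kn_lr$. Therefore
$$\mathbb E\sum_j\rho_j^2\le4\theta^2r_0,\qquad r_0=\min(r,\ n_kn_l/r).$$

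Let $\mathbb Q$ be the law under which, given the factors, all $2s$ records are independent with these marginals. It does not depend on $\sigma$. Since $-\frac12\log(1-\rho^2)\le\frac32\rho^2$ for $0\le\rho\le4/5$,
$$\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb Q)=-\frac s2\,\mathbb E\sum_j\log(1-\rho_j^2)\le6s\theta^2r_0 .$$
By Fano's inequality, the success probability averaged over $\sigma$ is at most $(6s\theta^2r_0+\log2)/\log s!$. The result follows from $\log s!\ge s\log(s/e)$. ∎

*Proof of Corollary 1.* If $q\ge r^2/\log p$, the second term of $\varepsilon$ in (4) is at most the first. Hence $\varepsilon^2\le4\log p/\min(r,n^2/r)$, and Theorem 2 gives (i). Theorem 4 with $s\ge p^a$ and $n_k=n_l=3n$ gives (ii). ∎

## B Proof of the Supporting Lemma

We use two standard inequalities. Each holds with probability at least $1-2e^{-u}$.

**(HW)** If $\omega$ has independent, centered entries with sub-Gaussian norm at most $\kappa$, then $|\omega^\top A\omega-\mathbb E\,\omega^\top A\omega|\lesssim\|A\|_F\sqrt u+\|A\|u$ (Rudelson and Vershynin, 2013).

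**(G)** A standard Gaussian $h\times n$ matrix has norm at most $\sqrt n+\sqrt h+\sqrt{2u}$. If $h\le n$, its least singular value is at least $\sqrt n-\sqrt h-\sqrt{2u}$ (Davidson and Szarek, 2001).

We take $u=\nu$ unless stated otherwise. There are $O(p^3)$ such applications, so a union bound gives the stated probability. By (G) and $\nu\le n$, if $D$ is $Z_a$ or $\Xi_{a,J}$ and $A$ is independent of $D$, then
$$\|AD\|\lesssim\|A\|\big(1+\sqrt{\operatorname{rank}(A)/n}\big). \tag{12}$$
Write $H=r^{-1/2}B\Gamma$, where $B=R^*W^{*1/2}$ has rows $b_i^\top$ and $BB^\top=M^*$.

*Proof of (i).* The entry $L^*_{ij}$ is a quadratic form in $\Gamma$ with matrix $r^{-1}b_ib_j^\top\otimes\Phi$ and mean $M^*_{ij}$. So (HW) gives the first bound, which implies $\Sigma^*_{ii}\lesssim1$. Given $H$, the matrix $Y_aY_a^\top$ is a Gaussian sample covariance, and (HW) gives the second bound. Its diagonal gives the third.

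*Proof of (ii).* The spectral bounds follow from (12). For $n\ge16r$, the least singular value is bounded below by (G), since $\nu\le r$.

By (HW), $\|Z_a\|_F^2$ and $\operatorname{tr}(\Phi Z_aZ_a^\top)$ are within $O(\sqrt{r\nu/n})$ of $r$ and $\operatorname{tr}\Phi^2$, respectively. Given $Z_a$, the mean of $\|Z_a^\top Z_b\|_F^2$ is $\operatorname{tr}(\Phi Z_aZ_a^\top)$. The matrix $Z_aZ_a^\top$ has rank at most $m$ and norm $O(r/m)$, so (HW) bounds the deviation by $O(r\sqrt{\nu/(nm)})$. All these errors are $O(r\sqrt\nu/m)$.

*Proof of (iii).* For a unit vector $v$, the quantity $\|H_Jv\|^2$ is a quadratic form in $\Gamma$ with matrix $r^{-1}B_J^\top B_J\otimes vv^\top$ and mean $c_J$. Apply (HW) with $u=\nu+3r$ on a $1/4$-net of at most $9^r$ unit vectors. Since $\nu\le r\le|J|$,
$$\|H_J^\top H_J-c_JI\|\lesssim\sqrt{|J|/r},\qquad\|H_J\|\lesssim\sqrt{|J|/r}.$$
Now decompose
$$G^J_{ab}-c_JZ_a^\top Z_b=Z_a^\top(H_J^\top H_J-c_JI)Z_b+Y_{a,J}^\top\Xi_{b,J}+\Xi_{a,J}^\top H_JZ_b .$$
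By (ii) and (12), each of $Z_a^\top(H_J^\top H_J-c_JI)$, $Y_{a,J}$ and $H_JZ_b$ has norm $O(\sqrt{|J|/m})$. Each has rank at most $n$ and is independent of the remaining factor in its term. So (12) bounds all three terms by $O(\sqrt{|J|/m})$. Dividing by $c_J\asymp|J|/r$ and using $|J|\ge q$ proves (iii).

*Proof of (5).* Let $\omega$ collect the entries of $\Gamma$ and the standard Gaussian variables that generate all the $\Xi_a$. Given the factors, $y_{a,i}=D_1\omega$ and $y_{b,j}=D_2\omega$ for fixed matrices $D_1,D_2$. They satisfy
$$D_1D_1^\top=\frac{M^*_{ii}}rZ_a^\top Z_a+\frac{R^*_{ii}}nI,\qquad D_2D_1^\top=\frac{M^*_{ij}}rZ_b^\top Z_a ,$$
where the second identity uses $a\ne b$. By (ii), $\|D_1\|^2\lesssim1/m$, and likewise for $D_2$. Applying (HW) to the matrix $D_1^\top AD_2$ gives (5). ∎
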